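\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\tD}{\tilde D}
\newcommand{\sigsp}{\sigma_{\rm SP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opn}[1]{\lVert #1\rVert_{\rm op}}
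\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sub-Poisson random matrices: Exact norm asymptotics, extremal laws, and trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a first-order formula for the spectral norm of a sparse random matrix with independent sub-Poisson entries and an arbitrary variance profile. The formula involves only weighted sums of squares along the rows. It covers the critical regime of logarithmic row variance, where for bounded entries the only requirement is that the largest variance of an entry tends to zero. We deduce that Poisson entries asymptotically maximise the norm in this regime, compute the limiting norm of centred stochastic block models, and show that the outlier transition known for Erd\H{o}s--R\'enyi graphs occurs at the same mean degree for percolation on every regular graph of superlogarithmic degree. In place of path counting, the proof uses an exponential decay estimate in the Efron--Stein decomposition.
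\end{abstract}

{\bf Keywords:} sparse random matrix, spectral norm, sub-Poisson tail, inhomogeneous random graph, outlier eigenvalue

\section{Introduction}

Spectral methods for networks and count data are analysed by comparing an observed matrix with its expectation in the spectral norm. For a symmetric $n\times n$ matrix $X$ with independent centred entries, this norm is well understood up to constant factors \cite{Seginer,LvHY,TwoSided}. The leading constant is known when the rows are dense enough. If the entries are bounded by one and the variances in each row sum to at most $d$, then $\E\norm X\le(2+\eps)\sqrt d+C_\eps\sqrt{\log n}$ \cite{BvH,LvHY}. Once the largest row variance exceeds a sufficiently high power of $\log n$, the norm is asymptotic to that of a model from free probability \cite{BrvH,BCSvH}, which is given by a formula of Lehner \cite{Lehner}.

The regime $d\asymp\log n$ contains the thresholds for connectivity and exact community recovery, and here the free model can fail. Poisson-type large deviations of single rows create outlying eigenvalues. Alt, Ducatez, and Knowles \cite{ADK} and Tikhomirov and Youssef \cite{TY} found the norm in this regime for Erd\H{o}s--R\'enyi graphs and sparse Wigner matrices, whose entries have a common variance; see \cite{DWWZ} for the bipartite analogue. Benaych-Georges, Bordenave, and Knowles \cite{BBK1,BBK2} treated inhomogeneous graphs with polynomially small edge probabilities, with sharp results on either side of the critical regime. These works rely on path counting and on the scarcity of short cycles, and the latter is lost for general variance profiles. The sub-Poisson framework of Leskel\"a and V\"alimaa \cite{LV}, used as a noise model for spectral clustering in \cite{VL}, raises a further question. The Poisson law is the extreme case of the scalar theory, and one would like to know whether it is also extreme for the spectral norm.

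We show that, for every sparse variance profile, $\norm X$ agrees up to an explicit error with
\[
 \inf_{w\in(0,\infty)^n}\max\Big\{\max_i\Big(\frac1{w_i}+\sum_j w_j\,\E X_{ij}^2\Big),\ \E\max_i\sum_j w_jX_{ij}^2\Big\}.
\]
The first term alone gives Lehner's formula, and the second accounts for the outliers. The entries may be unbounded, asymmetric, and differently distributed. For bounded entries in the critical regime, the error is negligible as soon as the largest variance tends to zero, however slowly, and this condition cannot be dropped. The norm asymptotics for critical Erd\H{o}s--R\'enyi graphs in \cite{ADK,TY} are a special case. The formula also yields a sharp upper bound in terms of variance proxies, which Poisson matrices attain.

The main step is a matrix inequality that dominates $X$ by a random diagonal matrix. It refines an inequality derived in \cite{ADK} from the Ihara--Bass formula, and it is proved differently. We view $X$ as a multiplication operator and split it into creation, annihilation, and neutral parts. This is a classical device, and operators on Fock spaces have recently been applied to matrix concentration in \cite{BKNPW}. We verify the inequality on Efron--Stein components indexed by small graphs with few cycles. We then transfer it to the random matrix by the exponential conjugation of Combes and Thomas \cite{CT}.

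Section~\ref{sec:def} sets up the model, and Section~\ref{sec:main} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds for bounded entries. Section~\ref{sec:proofs} combines them and removes the boundedness assumption. Section~\ref{sec:examples} treats examples, and Appendix~\ref{sec:aux} collects scalar inequalities.

\section{Sub-Poisson random matrices}
\label{sec:def}

Let $\phi(\la)=e^\la-1-\la$. Following \cite{LV}, the \emph{optimal sub-Poisson variance proxy} $\sigsp^2(\xi)$ of a centred random variable $\xi$ is the least $\sigma^2$ such that $\E e^{\la\xi}\le e^{\sigma^2\phi(|\la|)}$ for all $\la\in\R$. One has $\Var(\xi)\le\sigsp^2(\xi)$, with equality if $|\xi|\le1$ or if $\xi$ is a centred Poisson variable \cite[Sections 4, 6, 7]{LV}.

Let $n\ge2$, $d>0$, and $0<p\le1$. A real symmetric $n\times n$ random matrix $X$ with zero diagonal is called
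\begin{itemize}
\item \emph{$(d,p)$-sub-Poisson} if its entries above the diagonal are independent and centred, and
\[
 \max_i\sum_j\sigsp^2(X_{ij})\le d,\qquad \max_{i,j}\sigsp^2(X_{ij})\le p,
\]
\item \emph{bounded} if $|X_{ij}|\le1$ for all $i,j$, in which case the proxies are the variances.
\end{itemize}
A rectangular matrix $Z$ is covered by considering $\left(\begin{smallmatrix}0&Z\\Z^{\top}&0\end{smallmatrix}\right)$. We write
\[
 \ell=\log n,\qquad \theta=\log(e/p),\qquad \kappa=1+\ell/\theta,
\]
and let $\Delta>d$ be the solution of
\begin{equation}
 \label{eq:Delta}
 \Delta\log(\Delta/d)-\Delta+d=\ell .
\end{equation}
This is the level at which the Chernoff bound for a Poisson variable with mean $d$ equals $1/n$. Equivalently,
\begin{equation}
 \label{eq:DeltaMin}
 \Delta=\min_{\la>0}\frac{\ell+d(e^\la-1)}{\la},
\end{equation}
with minimiser $\la_0=\log(\Delta/d)$. The ratio $r=\ell/\Delta$ equals $\phi(-\la_0)$. Together with $\theta\ge\ell/\kappa$, this gives
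\begin{equation}
 \label{eq:r}
 r\le\la_0\wedge\tfrac12\la_0^2,\qquad d\le e^{-r}\Delta,\qquad p\le e^{1-r\Delta/\kappa}.
\end{equation}

We denote the spectral norm by $\norm X$, the Euclidean norm of row $i$ by $|X_i|$, and set $\mu(X)=\E\max_i|X_i|^2$. For a vector of weights $w$, let $D_i(w)=\sum_jX_{ij}^2w_j$. Define
\begin{align*}
 \Lambda(X)&=\inf_{w\in(0,\infty)^n}\max\Big\{\max_i\big(w_i^{-1}+\E D_i(w)\big),\ \E\max_iD_i(w)\Big\},\\
 \rho(X)&=\inf_{w\in(0,\infty)^n}\max_i\big(w_i^{-1}+D_i(w)\big).
\end{align*}
The first quantity is deterministic. The second is random, and is Lehner's formula with the observed squares in place of the variances. Constant weights lead to the nondecreasing function
\[
 \Theta(d,\mu)=\inf_{w>0}\max\{w^{-1}+dw,\ \mu w\}
 =\begin{cases}2\sqrt d,&\mu\le2d,\\ \mu/\sqrt{\mu-d},&\mu>2d,\end{cases}
\]
which lies between $\sqrt\mu$ and $2\sqrt\mu$ when $\mu\ge d$. Throughout, $C$ denotes an absolute constant and $C_\eps$ a constant depending only on $\eps$. Both may change from line to line.

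\begin{proposition}
\label{the:basic}
The following hold for square-integrable symmetric random matrices.
\begin{enumerate}
\item $\rho$ and $\Lambda$ are absolutely homogeneous and subadditive.
\item $\rho(X)\le2\max_i|X_i|\le2\norm X$.
\item $\Theta(d_-,\mu(X))\le\Lambda(X)\le\Theta(d_+,\mu(X))$, where $d_-=\min_i\E|X_i|^2$ and $d_+=\max_i\E|X_i|^2$. In particular, $\mu(X)\le\Lambda(X)^2\le4\mu(X)$.
\item If $X$ is bounded and $(d,p)$-sub-Poisson, then
\[
 \mu(X)\le\Delta,\qquad \Var\norm X\le8,\qquad \Var\big(\max_iD_i(w)\big)\le\Delta\max_jw_j^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Homogeneity follows by rescaling $w$. Given weights $w$ and $w'$, define $1/w_j''=1/w_j+1/w_j'$. The Cauchy--Schwarz inequality gives $(x+x')^2w_j''\le x^2w_j+x'^2w_j'$, and subadditivity follows.

(ii)--(iii) Constant weights give the upper bounds. For the lower bound in (iii), evaluate $w_i^{-1}+\E D_i(w)$ at an index where $w$ is smallest, and use $D_k(w)\ge|X_k|^2\min_jw_j$ for all $k$.

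(iv) Since $\E e^{\la X_{ij}^2}\le1+(e^\la-1)\E X_{ij}^2$, Jensen's inequality gives $\la\mu(X)\le\ell+d(e^\la-1)$ for all $\la>0$. Hence $\mu(X)\le\Delta$ by \eqref{eq:DeltaMin}. The variance bounds follow from the Efron--Stein inequality \eqref{eq:ES}. If $\norm X=|u^\top Xu|$ for a unit vector $u$, then resampling $X_{ij}$ lowers $\norm X$ by at most $4|u_iu_j|$. If $\max_iD_i(w)$ is attained at $k$, then resampling $X_{kj}$ lowers it by at most $X_{kj}^2w_j$, and resampling an entry outside row $k$ does not lower it.
\end{proof}

\section{The spectral norm}
\label{sec:main}

The main result says that $\norm X$, $\rho(X)$, and $\Lambda(X)$ agree to first order.

\begin{theorem}
\label{the:main}
For every $\eps>0$ there is a constant $C_\eps$ such that every $(d,p)$-sub-Poisson matrix satisfies
\begin{equation}
 \label{eq:main}
 \E\big|\norm X-\Lambda(X)\big|+\E\big|\rho(X)-\Lambda(X)\big|\ \le\ \eps\sqrt\Delta+C_\eps\kappa .
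\end{equation}
If $X$ is bounded, then $\kappa$ may be replaced by $\sqrt\kappa$.
\end{theorem}

\begin{remark}
For bounded matrices, the right side of \eqref{eq:main} can be made $o(\Lambda(X))$ whenever $\kappa=o(\Delta)$ and $\Delta=O(\mu(X))$. Take $d$ to be the largest row variance, so that $\mu(X)\ge d$, and let $n\to\infty$. Then both conditions hold if $d\ge c\log n$ for some $c>0$ and $p\to0$. They also hold if $d/\log n\to\infty$, with no restriction on $p$. When $d=o(\log n)$, the condition $\Delta=O(\mu(X))$ is a real restriction, which may fail if only a few rows have variance comparable to $d$.
\end{remark}

The second result bounds the norm using the variance proxies alone. In the critical regime it is attained by Poisson matrices (Example~\ref{exa:Poisson}).

\begin{theorem}
\label{the:extremal}
For every $\eps>0$, every $(d,p)$-sub-Poisson matrix satisfies
\[
 \E\norm X\ \le\ (1+\eps)\,\Theta(d,\Delta)+C_\eps\kappa .
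\]
If $X$ is bounded, then $\kappa$ may be replaced by $\sqrt\kappa$.
\end{theorem}

By \eqref{eq:Delta}, we have $\Theta(d,\Delta)=2\sqrt d$ exactly when $d\ge\log n/(\log4-1)$. The orders $\kappa$ and $\sqrt\kappa$ cannot be reduced in either theorem (Example~\ref{exa:sharp}).

Deleting heavy rows is known to bring the norm of a sparse random graph down to $O(\sqrt d)$ \cite{FO,LLV}. Our proof gives the constant $2$ in the critical regime, for every sparse variance profile.

\begin{corollary}
\label{the:trim}
Let $X$ be bounded and $(d,p)$-sub-Poisson, and let $\hat X$ be its principal submatrix on $\{i:|X_i|^2\le2d\}$. Then $\E\norm{\hat X}\le2\sqrt d+\eps\sqrt\Delta+C_\eps\sqrt\kappa$ for every $\eps>0$.
\end{corollary}

\section{Upper bounds}
\label{sec:upper}

In this section and the next, $X$ is bounded and $(d,p)$-sub-Poisson, $s_{ij}=\E X_{ij}^2$, and $Y=X/\sqrt\Delta$. Weighted row sums now refer to $Y$, so that $D_i(w)=\sum_jY_{ij}^2w_j$. We write $\preceq$ for the order of quadratic forms. The aim of this section is the following matrix inequality.

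\begin{proposition}
\label{the:matrix}
There is an absolute constant $C_0$ with the following property. If $0<\eps\le\frac13$, $\Delta\ge C_0\eps^{-30}\kappa$, and $w\in[\eps,1/\eps]^n$, then with probability at least $1-32\eps^{-4}n^{-3}$,
\[
 \pm Y\ \preceq\ \diag\Big(\big(w_i^{-1}+\E D_i(w)\big)\vee D_i(w)\Big)+4\eps I .
\]
\end{proposition}

\subsection{The Efron--Stein decomposition}

Let $\cH$ be the space of square-integrable complex functions of $X$. A random matrix that is a bounded function of $X$ acts on $\cH^n$ by multiplication. Operators on $\cH$ act on $\cH^n$ coordinatewise. We write $\norm\cdot_2$ for the norm of these spaces and $\opn\cdot$ for the norm of operators on them.

A \emph{graph} is a set $F$ of unordered pairs $ij$ of distinct indices, and $\deg_Fi$ is the degree of $i$ in $F$. For a pair $e$, let $E_e$ be the conditional expectation that integrates out $X_e$. The operators
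\[
 P_F=\prod_{e\in F}(I-E_e)\prod_{e\notin F}E_e
\]
are mutually orthogonal projections whose sum is the identity. We denote their ranges by $\cH_F$. For $f\in\cH^n$ we write $f_{i,F}=P_Ff_i$ and $f_F=(f_{i,F})_i$.

Multiplication by a bounded centred function $\xi$ of $X_e$ commutes with $E_{e'}$ for $e'\ne e$. Because $E_e\xi E_e=0$, it splits as
\begin{equation}
 \label{eq:split}
 \xi=\xi E_e+E_e\xi+(I-E_e)\xi(I-E_e).
\end{equation}
The first term vanishes on $\cH_F$ if $e\in F$. Otherwise it maps $\cH_F$ into $\cH_{F+e}$ and multiplies squared norms by $\E\xi^2$. The second term is the adjoint of the first. The third term preserves every $\cH_F$ and vanishes on it unless $e\in F$.

Given real coefficients $c(i,j,F)$, indexed by ordered pairs $(i,j)$ and graphs $F\not\ni ij$, define operators on $\cH^n$ by
\begin{align*}
 (K_cf)_j&=\sum_i\sum_{F\not\ni ij}c(i,j,F)\,X_{ij}f_{i,F},\\
 (K_c'f)_i&=\sum_j\sum_{F\not\ni ij}c(i,j,F)\,(X_{ij}^2-s_{ij})f_{i,F}.
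\end{align*}
Let $\tD_i=D_i(w)-\E D_i(w)$ and $\tD=\diag(\tD_i)$. Then \eqref{eq:split} gives
\begin{equation}
 \label{eq:decomp}
 X=K_1+K_1^*+N,\qquad \Delta\tD=K_w'+(K_w')^*+N',
\end{equation}
where $K_w'$ has coefficients $c(i,j,F)=w_j$, and $N,N'$ commute with every $P_F$.

\begin{lemma}
\label{the:creation}
For all coefficients $c$,
\begin{align*}
 \opn{K_c}^2&\le\max_{i,F}\sum_{j:\,ij\notin F}c(i,j,F)^2s_{ij}\,(1+\deg_Fj),\\
 \opn{K'_c}^2&\le\max_{i,F}\ (1+\deg_Fi)\sum_{j:\,ij\notin F}c(i,j,F)^2s_{ij}.
\end{align*}
\end{lemma}

\begin{proof}
The component $(K_cf)_{j,G}$ is the sum of $c(i,j,G-ij)X_{ij}f_{i,G-ij}$ over the neighbours $i$ of $j$ in $G$. By the Cauchy--Schwarz inequality,
\[
 \norm{(K_cf)_{j,G}}_2^2\le\deg_Gj\sum_{i:\,ij\in G}c(i,j,G-ij)^2s_{ij}\norm{f_{i,G-ij}}_2^2 .
\]
Summing over $j$ and $G$ and substituting $F=G-ij$ proves the first bound. The second is proved in the same way, using $\E(X_{ij}^2-s_{ij})^2\le s_{ij}$.
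\end{proof}

\subsection{From operator bounds to probability bounds}

The next lemma shows that it suffices to verify an inequality on those Efron--Stein components which are close to the constants, as measured by a weight $\Phi$.

\begin{lemma}
\label{the:transfer}
Let $\tau,\eps>0$, and let $\Phi$ be a function from graphs to $[0,\tau]$ with $\Phi(\emptyset)=0$. Put
\[
 T=\sum_Fe^{\Phi(F)}P_F,\qquad Q=\sum_{F:\,\Phi(F)<\tau}P_F .
\]
Let $M$ be a symmetric random matrix that is a bounded function of $X$. If $QMQ\succeq-\eps I$ on $\cH^n$ and $\opn{TMT^{-1}-M}\le\eps$, then
\[
 \pr\big(\la_{\min}(M)\le-3\eps\big)\le ne^{-2\tau}\big(1+\opn M/\eps\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $M_0=QMQ$. Since $T$ and $Q$ commute, $\opn{TM_0T^{-1}-M_0}\le\eps$. The self-adjoint part of $TM_0T^{-1}$ is therefore at least $-2\eps I$, so that
\[
 \opn{Te^{-tM_0}T^{-1}}\le e^{2\eps t}\qquad\text{for }t\ge0 .
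\]
Let $f\in\cH^n$ be a deterministic unit vector, and let $f_t=e^{-tM_0}f$. Then $Tf=f$ and $Qf_t=f_t$. Because $I-Q=e^{-\tau}(I-Q)T$, we find that
\[
 \norm{(M-M_0)f_t}_2=\norm{(I-Q)Mf_t}_2\le e^{-\tau}\norm{TMT^{-1}\,Tf_t}_2\le e^{-\tau}(\opn M+\eps)e^{2\eps t}.
\]
Let $P_-$ be the spectral projection of $M$ onto $(-\infty,-3\eps]$, so that $\opn{e^{tM}P_-}\le e^{-3\eps t}$. The vector $e^{tM}P_-f_t$ tends to zero as $t\to\infty$, and its derivative is $e^{tM}P_-(M-M_0)f_t$. Integration over $t\ge0$ gives
\[
 \norm{P_-f}_2\le e^{-\tau}(\opn M+\eps)/\eps .
\]
Finally, $P_-$ is multiplication by the corresponding spectral projection of the random matrix $M$. Hence the sum of $\norm{P_-f}_2^2$ over the standard basis vectors $f$ is the expected number of eigenvalues of $M$ in $(-\infty,-3\eps]$.
\end{proof}

\subsection{Proof of the matrix inequality}

\begin{proof}[Proof of Proposition~\ref{the:matrix}]
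Write $D=\diag(D_i(w))$, $W=\diag(w_i)$, $\eta=\eps^2$, and $\chi(x)=\eta^2/(x^2+\eta^2)$. We will apply Lemma~\ref{the:transfer} with $\tau=3\ell$ to
\[
 M=D+W^{-1}\chi(\tD)-Y .
\]
Let $L=C_1\eps^{-10}$ for a large absolute constant $C_1\ge12$, and take $C_0=C_1^3$. Then $\Delta\ge L^3\kappa\ge L^3$. The constants $C$ below do not depend on $C_1$.

(i) \emph{The weight.} Let $\cyc F$ be the number of edges of $F$ outside a spanning forest, and define
\[
 \Phi(F)=\big(\alpha|F|+\beta\cyc F\big)\wedge3\ell,\qquad \alpha=\frac{3(1+r)}L,\qquad \beta=3Lr .
\]
Call $F$ \emph{small} if $\Phi(F)<3\ell$. A small graph satisfies $|F|<m$ and $\cyc F<h$, where
\[
 m=\frac{3\ell}\alpha=\frac{Lr\Delta}{1+r},\qquad h=\frac{3\ell}\beta=\frac\Delta L\ge L^2 .
\]
We have $2\alpha\le(1+r)/2$ and $2\alpha+2\beta\le(1+L^3r)/2$. By \eqref{eq:r}, also $d\le e^{-r}\Delta$ and $p\le e^{1-L^3r}$. Consequently,
\begin{equation}
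 \label{eq:param}
 \begin{aligned}
 (e^\alpha-1)^2d&\le9L^{-2}(1+r)^2e^{(1-r)/2}\Delta\le C\Delta/L^2,\\
 e^{2\alpha+2\beta}mp&\le e^{3/2}Lre^{-L^3r/2}\Delta\le C\Delta/L^2 .
 \end{aligned}
\end{equation}
For a small graph $F$ and any $i$, we will also use
\begin{equation}
 \label{eq:old}
 \sum_{j:\,\deg_Fj\ge1}s_{ij}(1+\deg_Fj)\le2p\sum_j\deg_Fj\le4mp .
\end{equation}

(ii) \emph{Conjugation.} Let $\nabla(i,j,F)=\Phi(F+ij)-\Phi(F)$. This increment vanishes unless $F$ is small. It always lies in $[0,\alpha+\beta]$. It is at most $\alpha$ when $\deg_Fj=0$, because the new edge then closes no cycle. By \eqref{eq:param} and \eqref{eq:old},
\[
 \sum_{j:\,ij\notin F}\big(e^{\pm\nabla(i,j,F)}-1\big)^2s_{ij}(1+\deg_Fj)\le C\Delta/L^2\qquad\text{for all }i,F .
\]
Now $TK_cT^{-1}=K_{ce^\nabla}$ and $TK_c^*T^{-1}=(K_{ce^{-\nabla}})^*$. The same identities hold for $K'_c$, and $T$ commutes with $N$ and $N'$. Since $1+m\le2L\Delta$, it follows from \eqref{eq:decomp} and Lemma~\ref{the:creation} that
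\[
 \opn{TYT^{-1}-Y}\le C/L,\qquad \delta:=\opn{T\tD T^{-1}-\tD}\le C\eps^{-1}L^{-1/2}.
\]
For large $C_1$ we have $\delta\le\eta/2$. The resolvents of $T\tD T^{-1}$ and $\tD$ at $\pm\mathrm i\eta$ then differ by at most $2\delta/\eta^2$ in norm. Because
\[
 \chi(x)=\frac{\eta}{2\mathrm i}\Big(\frac1{x-\mathrm i\eta}-\frac1{x+\mathrm i\eta}\Big),
\]
we obtain $\opn{T\chi(\tD)T^{-1}-\chi(\tD)}\le2\delta/\eta$. Deterministic matrices commute with $T$, and therefore
\begin{equation}
 \label{eq:conj}
 \opn{TMT^{-1}-M}\le C\eps^{-4}L^{-1/2}.
\end{equation}

(iii) \emph{Orienting small graphs.} Let $G$ be a small graph. Call a vertex \emph{light} if its degree in $G$ is at most $h$, and \emph{heavy} otherwise. There are at most $2m/h\le2L^2\le2h$ heavy vertices. Choose a spanning forest of $G$. Root each tree having at least two edges at a vertex that is not a leaf, and direct its edges away from the root. Give each isolated edge both directions. Finally, discard the arcs that point to a heavy vertex. The remaining set $O(G)$ of arcs has the following properties.
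\begin{itemize}
\item[(a)] At most one arc points to each vertex, and none points to a heavy vertex.
\item[(b)] If $ij\in G$ and $\deg_Gj=1$, then $(i,j)\in O(G)$.
\item[(c)] At most $3h$ edges of $G$ carry no arc, and the edges carrying two arcs form a matching.
\end{itemize}

Fix $f\in\cH^n$ with $Qf=f$. All sums over $G$ in this step run over small graphs. By \eqref{eq:split},
\[
 \ip f{Xf}=\sum_G\sum_{(i,j):\,ij\in G}\Big(2\re\ip{f_{j,G}}{X_{ij}f_{i,G-ij}}+\ip{f_{j,G}}{X_{ij}f_{i,G}}\Big).
\]
Put $g_{ij}=\sum_{G:\,(i,j)\in O(G)}f_{j,G}$. For $ij\in G$, only the components $f_{i,G-ij}$ and $f_{i,G}$ contribute to $\ip{f_{j,G}}{X_{ij}f_i}$. Hence
\begin{equation}
 \label{eq:orient}
 \ip f{Xf}=2\re\sum_{i,j}\ip{g_{ij}}{X_{ij}f_i}+2\re\ip f{K_cf}+\sum_G\ip{f_G}{X^Gf_G}.
\end{equation}
Here $c(i,j,F)$ is the indicator that $F+ij$ is small and $(i,j)\notin O(F+ij)$. The symmetric matrix $X^G$ has entry $X_{ij}$ on edges of $G$ with no arc, entry $-X_{ij}$ on edges with two arcs, and zero elsewhere.

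By (b), $c(i,j,F)\ne0$ forces $\deg_Fj\ge1$. Thus $\opn{K_c}^2\le4mp\le C\Delta/L^2$ by Lemma~\ref{the:creation}, \eqref{eq:param}, and \eqref{eq:old}. By (c), $\norm{X^G}\le\sqrt{6h}+1$. For the first term of \eqref{eq:orient} we use
\[
 2\re\ip{g_{ij}}{Y_{ij}f_i}\le w_j^{-1}\norm{g_{ij}}_2^2+w_j\norm{Y_{ij}f_i}_2^2 .
\]
Let $\Pi_j=\sum_{F:\,\deg_Fj\le h}P_F$. Property (a) gives $\sum_i\norm{g_{ij}}_2^2\le\norm{\Pi_jf_j}_2^2$. Dividing \eqref{eq:orient} by $\sqrt\Delta$, we conclude that
\begin{equation}
 \label{eq:form}
 \ip f{Yf}\le\ip f{Df}+\sum_jw_j^{-1}\ip{f_j}{\Pi_jf_j}+CL^{-1/2}\norm f_2^2 .
\end{equation}

(iv) \emph{Light vertices have typical row sums.} Split $\Delta\tD_j\Pi_j$ into three parts according to \eqref{eq:decomp}. The first part, and the adjoint of the second, are coordinates of operators $K'_c$ whose coefficients are at most $1/\eps$ and vanish when $j$ has degree greater than $h$. By Lemma~\ref{the:creation}, each has norm at most $\eps^{-1}\sqrt{(1+h)d}$. On each $\cH_F$, the third part is a sum of at most $h$ operators of norm at most $1/\eps$. Hence $\opn{\tD_j\Pi_j}\le C\eps^{-1}L^{-1/2}$.

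Write $\chi_j=\chi(\tD_j)$. Since $0\le1-\chi(x)\le|x|/\eta$, we get $\opn{(I-\chi_j)\Pi_j}\le C\eps^{-3}L^{-1/2}$. The identity
\[
 \chi_j-\Pi_j=(I-\Pi_j)\chi_j(I-\Pi_j)-\Pi_j(I-\chi_j)-(I-\Pi_j)(I-\chi_j)\Pi_j
\]
then shows that $\Pi_j\preceq\chi_j+C\eps^{-3}L^{-1/2}I$. Substituting this into \eqref{eq:form} yields
\begin{equation}
 \label{eq:sector}
 QMQ\succeq-C\eps^{-4}L^{-1/2}I .
\end{equation}

(v) \emph{Conclusion.} If $C_1$ is large enough, then \eqref{eq:conj} and \eqref{eq:sector} imply the hypotheses of Lemma~\ref{the:transfer}. Moreover, $\opn M\le3n/\eps$. So with probability at least $1-16\eps^{-4}n^{-3}$,
\[
 Y\preceq D+W^{-1}\chi(\tD)+3\eps I .
\]
If $\tD_i\le\eps$, then $D_i(w)+w_i^{-1}\chi_i\le w_i^{-1}+\E D_i(w)+\eps$. If $\tD_i>\eps$, then $w_i^{-1}\chi_i\le\eps$. This proves the claim for $Y$, and the same argument applies to $-Y$.
\end{proof}

\section{Lower bounds}
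\label{sec:lower}

We keep the notation of Section~\ref{sec:upper}. Limits are taken along an arbitrary sequence of bounded sub-Poisson matrices with
\begin{equation}
 \label{eq:seq}
 n\to\infty,\qquad \Delta/\kappa\to\infty ,
\end{equation}
and $\eps\in(0,\frac13]$ is fixed. In particular, $\Delta\to\infty$. Proposition~\ref{the:basic} gives
\begin{equation}
 \label{eq:conc}
 \mu(Y)\le1,\qquad\Lambda(Y)\le2,\qquad\Var\norm Y\to0,\qquad\Var\big(\max_iD_i(w)\big)\to0,
\end{equation}
where the last limit is uniform over $w\in[0,1/\eps]^n$.

We first use the diagonal of the resolvent as a weight in the definition of $\rho$.

\begin{proposition}
\label{the:lower1}
$\pr\big(\rho(Y)>\E\norm Y+3\eps\big)\to0$.
\end{proposition}

\begin{proof}
Let $z=\E\norm Y+2\eps$. Let $Y^i$ be obtained from $Y$ by deleting row and column $i$. Put $R^i=(zI-Y^i)^{-1}$ if $\norm{Y^i}\le z-\eps$, and $R^i=0$ otherwise. Then $R^i$ is independent of row $i$, and $\norm{R^i}\le1/\eps$. Define
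\[
 q_i=\sum_{j\ne k}Y_{ij}R^i_{jk}Y_{ik}.
\]
We bound $q_i$ by the usual decoupling argument. It is the average of $4q_i^J$ over all index sets $J$, where $q_i^J$ is the part of the sum with $j\in J$ and $k\notin J$. Conditionally on $R^i$ and $(Y_{ik})_{k\notin J}$, the variable $q_i^J$ is a linear form in $(Y_{ij})_{j\in J}$. The squares of its coefficients sum to at most $\eps^{-2}\sum_{k\notin J}Y_{ik}^2$. Lemma~\ref{the:scalar}(ii) therefore gives
\[
 \E\exp\Big(-4tq_i^J-\frac{32t^2|Y_i|^2}{\eps^2\theta\Delta}\Big)\le1\qquad\text{for }t>0 .
\]
By Jensen's inequality, the same holds with $q_i$ in place of $4q_i^J$. Choose $t=\sqrt{\ell\theta\Delta}$. Markov's inequality and a union bound show that, with probability at least $1-1/n$,
\[
 -q_i\le\sqrt{\kappa/\Delta}\,\big(2+32\eps^{-2}|Y_i|^2\big)\qquad\text{for all }i .
\]
Since $\mu(Y)\le1$, we have $\max_i(-q_i)\le\eps/2$ with probability tending to one.

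By \eqref{eq:conc}, the event $\norm Y\le z-\eps$ also has probability tending to one. On this event, $R=(zI-Y)^{-1}$ is positive definite with norm at most $1/\eps$. The Schur complement formulas read
\[
 \frac1{R_{ii}}=z-\sum_{j\ne i}Y_{ij}^2R^i_{jj}-q_i,\qquad R_{jj}=R^i_{jj}+\frac{R_{ij}^2}{R_{ii}}.
\]
Using $Y_{ij}^2\le1/\Delta$ and $\sum_jR_{ij}^2\le R_{ii}/\eps$, we find that the weights $u_i=R_{ii}$ satisfy
\[
 u_i^{-1}+D_i(u)\le z-q_i+(\eps\Delta)^{-1}\qquad\text{for all }i .
\]
The claim follows.
\end{proof}

We next turn a random weight into a deterministic one.

\begin{proposition}
\label{the:lower2}
$\pr\big(\rho(Y)<\Lambda(Y)-4\eps\big)\to0$.
\end{proposition}

\begin{proof}
Let $z=\Lambda(Y)-4\eps$ and $k_0=\lceil2/\eps\rceil$. Define deterministic vectors $w^k\in[0,1/\eps]^n$ by $w^0=0$ and
\[
 1/w_i^{k+1}=\big(z+2\eps-\E D_i(w^k)\big)\vee\eps .
\]
Let $H$ be the random set of indices $j$ such that $D_j(w^k)<\E D_j(w^k)-\eps/2$ for some $k\le k_0$.

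(i) We claim that
\begin{equation}
 \label{eq:H}
 \max_j\pr(j\in H)\to0,\qquad \pr\Big(\max_i\sum_{j\in H}Y_{ij}^2>\eps^2/2\Big)\to0 .
\end{equation}
Let $H^i$ be the set of $j\ne i$ such that $\sum_{l\ne i}(\E Y_{jl}^2-Y_{jl}^2)w_l^k>\eps/4$ for some $k\le k_0$. This set is independent of row $i$. It contains $H\setminus\{i\}$ once $(\eps\Delta)^{-1}\le\eps/4$. By \eqref{eq:lowertail},
\[
 \pr(j\in H^i)\le\zeta:=k_0\exp\Big(-\frac{\eps^4\Delta^2}{32d}\Big).
\]
By \eqref{eq:r}, $\Delta^2/d\ge e^r\Delta\ge\Delta+\ell$. This proves the first limit in \eqref{eq:H}. It also shows that $t=\frac12\log(1/\zeta)$ is eventually at least $\eps^4(\Delta+\ell)/100$.

Each entry of $X$ affects at most two of the events $\{j\in H^i\}$. Integrating first over row $i$ and then applying Finner's inequality \eqref{eq:Finner}, we obtain
\[
 \E\exp\Big(t\sum_{j\in H^i}X_{ij}^2\Big)
 \le\E\prod_{j\in H^i}(1+s_{ij}e^t)
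 \le\prod_j\big(1+3\zeta s_{ij}e^{2t}\big)^{1/2}\le e^{2\Delta}.
\]
Hence $\pr(\sum_{j\in H^i}Y_{ij}^2>\eps^2/2)\le e^{2\Delta-t\eps^2\Delta/2}=o(1/n)$. A union bound completes the proof of \eqref{eq:H}.

(ii) Let $\mathcal G$ be the event that $\rho(Y)<z$ and $\sum_{j\in H}Y_{ij}^2\le\eps^2/2$ for all $i$. If the proposition fails, then $\pr(\mathcal G)$ is bounded away from zero along a subsequence, to which we now restrict. On $\mathcal G$, choose positive weights $u$ with $u_i^{-1}+D_i(u)\le z$ for all $i$.

Suppose that $k\le k_0$ and $w^k\le u$ outside $H$, as is the case for $k=0$. Then
\begin{equation}
 \label{eq:ind1}
 D_i(w^k)\le D_i(u)+\eps/2\le z-u_i^{-1}+\eps/2\qquad\text{for all }i,
\end{equation}
and consequently
\begin{equation}
 \label{eq:ind2}
 z+2\eps-\E D_i(w^k)\ge\eps+u_i^{-1}\qquad\text{for }i\notin H .
\end{equation}
Thus $w^{k+1}\le u$ outside $H$. By induction, \eqref{eq:ind1} and \eqref{eq:ind2} hold on $\mathcal G$ for all $k\le k_0$.

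By \eqref{eq:H}, eventually all the events $\mathcal G\cap\{i\notin H\}$ have positive probability. The left side of \eqref{eq:ind2} is deterministic, so it exceeds $\eps$ for every $i$. Therefore
\[
 1/w_i^{k+1}+\E D_i(w^k)=z+2\eps\le2\qquad\text{for all }i\text{ and }k\le k_0 .
\]
Let $w=k_0^{-1}\sum_{k=1}^{k_0}w^k$. The convexity of $x\mapsto1/x$ gives
\[
 w_i^{-1}+\E D_i(w)\le z+2\eps+k_0^{-1}\E D_i(w^{k_0})\le z+3\eps .
\]
By \eqref{eq:ind1}, $\max_iD_i(w)\le z+\eps/2$ on $\mathcal G$. Hence $\E\max_iD_i(w)\le z+\eps$ eventually, by \eqref{eq:conc}. We conclude that $\Lambda(Y)\le z+3\eps$, which contradicts the definition of $z$.
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

In Theorems~\ref{the:main} and~\ref{the:extremal} we may assume that $\eps\le\frac13$ and
\begin{equation}
 \label{eq:wlog}
 \Delta\ge B\kappa,
\end{equation}
where $B\ge1$ is any constant depending only on $\eps$. Indeed, $d$ is only an upper bound, and $\kappa$ does not depend on it. If \eqref{eq:wlog} fails, we increase $d$ until $\Delta=B\kappa$. The terms $\sqrt\Delta$ and $\Theta(d,\Delta)$ are then at most $2\sqrt{B\kappa}$, and are absorbed into the last term of each bound.

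\subsection{Bounded entries}

\begin{proof}[Proof of Theorems~\ref{the:main} and~\ref{the:extremal} for bounded matrices]
By the above reduction, Theorem~\ref{the:main} follows once we show that the left side of \eqref{eq:main} is $o(\sqrt\Delta)$ along every sequence with $\Delta/\kappa\to\infty$. This is clear along subsequences on which $n$ is bounded, since $\norm X$, $\rho(X)$, and $\Lambda(X)$ are at most $2n$. So assume \eqref{eq:seq}.

Choose $w$ that attains the infimum defining $\Lambda(Y)$ up to $\eps$, and replace each $1/w_i$ by $1/w_i+\eps$. Since $\Lambda(Y)\le2$, the new weights lie in $[\eps,1/\eps]$, and they satisfy
\[
 \max_i\big(w_i^{-1}+\E D_i(w)\big)\le\Lambda(Y)+2\eps,\qquad\E\max_iD_i(w)\le\Lambda(Y)+\eps .
\]
By Proposition~\ref{the:matrix} and \eqref{eq:conc}, $\norm Y\le\Lambda(Y)+6\eps$ with probability tending to one. Hence $\E\norm Y\le\Lambda(Y)+7\eps$ eventually. By Propositions~\ref{the:lower1} and~\ref{the:lower2},
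\[
 \Lambda(Y)-4\eps\le\rho(Y)\le\E\norm Y+3\eps
\]
with probability tending to one. As $\eps$ is arbitrary, $\norm Y-\Lambda(Y)$ and $\rho(Y)-\Lambda(Y)$ tend to zero in probability. Both are bounded in $L^2$, so they also tend to zero in $L^1$.

Theorem~\ref{the:extremal} follows because $\Lambda(X)\le\Theta(d,\Delta)$ by Proposition~\ref{the:basic}, and $\sqrt\Delta\le\Theta(d,\Delta)$.
\end{proof}

Together with $\Var\norm X\le8$, this shows that every bounded $(d,p)$-sub-Poisson matrix satisfies
\begin{equation}
 \label{eq:crude}
 \big(\E\norm X^2\big)^{1/2}\le C\big(\sqrt\Delta+\sqrt\kappa\big).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{the:trim}]
Let $\eps\le\frac13$. If $\Delta<C_0\eps^{-30}\kappa$, use \eqref{eq:crude}. Otherwise apply Proposition~\ref{the:matrix} with $1/w_i=\sqrt{d/\Delta}+\eps$, and restrict the matrix inequality to the retained indices. This gives $\norm{\hat X}\le2\sqrt d+5\eps\sqrt\Delta$. The exceptional event contributes at most $32\eps^{-4}$ to the expectation, since $\norm X\le n$. It remains to rescale $\eps$.
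\end{proof}

\subsection{Unbounded entries}

A sub-Poisson variable with a small variance proxy rarely exceeds one by much (Lemma~\ref{the:scalar}(i)). We use \eqref{eq:crude} to show that the excess has a negligible spectral norm.

\begin{proof}[Proof of Theorems~\ref{the:main} and~\ref{the:extremal} in general]
Assume \eqref{eq:wlog}, so that $r/\theta\le\kappa/\Delta\le1/B$. Write $\sigma_{ij}^2=\sigsp^2(X_{ij})$, and put
\[
 a=\eps^{-2},\qquad a_k=2^ka(1+r),\qquad x_k=1+2a_k/\theta\qquad(k\ge0).
\]
Let $X'$ and $X^{(k)}$ be the matrices obtained by centring the variables $X_{ij}1(|X_{ij}|\le x_0)$ and $X_{ij}1(x_k<|X_{ij}|\le x_{k+1})$, respectively. Then $X=X'+X''$ with $X''=\sum_{k\ge0}X^{(k)}$.

(i) By Lemma~\ref{the:scalar}(i),
\[
 \pr(|X_{ij}|>x_k)\le48\sigma_{ij}^2e^{-2a_k}\le\sigma_{ij}^2e^{-a_k}.
\]
Hence $Z^{(k)}=X^{(k)}/(2x_{k+1})$ is bounded and $(de^{-a_k},e^{-a_k})$-sub-Poisson. Taking $\la=a_k/2$ in \eqref{eq:DeltaMin}, we see that its parameters satisfy $\Delta_k\le2\ell/a_k+de^{-a_k/2}$ and $\kappa_k\le1+\ell/a_k$. We apply \eqref{eq:crude} when $a_k\le2\ell$, and the Frobenius bound $\E\norm{Z^{(k)}}^2\le nde^{-a_k}$ when $a_k>2\ell$. In both cases,
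\[
 \big(\E\norm{Z^{(k)}}^2\big)^{1/2}\le C\sqrt{\ell/a_k}\;1(a_k\le2\ell)+C\sqrt d\,e^{-a_k/4}.
\]
We multiply by $2x_{k+1}=2+8a_k/\theta$ and sum over $k$. Since $a_k$ grows geometrically and $\ell/a_0\le\Delta/a$, this gives
\begin{equation}
 \label{eq:large}
 \big(\E\norm{X''}^2\big)^{1/2}\le C\big(\sqrt{\ell/a_0}+\ell/\theta+\sqrt{d/a}\big)\le C\big(\eps\sqrt\Delta+\kappa\big).
\end{equation}

(ii) The centring constant in $X'_{ij}$ has absolute value at most $\E X_{ij}^2\le p\le1/\theta$. Therefore
\[
 |X'_{ij}|\le J:=1+3a(1+r)/\theta\le1+6a,\qquad\Var(X'_{ij})\le\sigma_{ij}^2 .
\]
So $X'/J$ is bounded and $(d,p)$-sub-Poisson. The bounded case of Theorem~\ref{the:main}, with $\eps/(1+6a)$ in place of $\eps$, gives \eqref{eq:main} for $X'$. By Proposition~\ref{the:basic},
\[
 |\rho(X)-\rho(X')|\le2\norm{X''},\qquad|\Lambda(X)-\Lambda(X')|\le2\big(\E\norm{X''}^2\big)^{1/2}.
\]
Together with \eqref{eq:large} and the triangle inequality, this proves Theorem~\ref{the:main} after rescaling $\eps$.

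(iii) The row variances of $X'/J$ are at most $d/J^2$. As in Proposition~\ref{the:basic}(iv),
\[
 \mu(X')\le\frac{J^2\ell+d(e^{\la_0}-1)}{\la_0}=\Delta+(J^2-1)\frac{r}{\la_0}\Delta .
\]
By \eqref{eq:r}, $r/\la_0\le1\wedge\sqrt r$. Since $\theta\ge1$ and $r/\theta\le1/B$,
\[
 (J^2-1)\frac r{\la_0}\le Ca^2\,\frac{\sqrt r+r}\theta\le Ca^2B^{-1/2},
\]
which is at most $\eps$ for large $B$. Thus $\Lambda(X')\le\Theta(d,(1+\eps)\Delta)\le(1+\eps)\Theta(d,\Delta)$. Combining this with \eqref{eq:main} for $X'$ and with \eqref{eq:large}, and rescaling $\eps$, proves Theorem~\ref{the:extremal}.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section $A$ is a symmetric matrix with zero diagonal and independent entries of mean $p_{ij}$ above the diagonal. We put $X=A-\E A$ and $p=\max_{i,j}p_{ij}$, and let $n\to\infty$. Weighted row sums again refer to $X$.

\begin{example}[Block models]
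\label{exa:block}
Let the entries of $A$ be Bernoulli variables, with $p\to0$. Suppose that the vertices are split into a fixed number of classes $V_x$, each of size $n^{1-o(1)}$, and that
\[
 \sum_{j\in V_y}p_{ij}=(b_{xy}+o(1))\log n\qquad\text{uniformly over }i\in V_x,
\]
where $(b_{xy})$ is a fixed matrix with no zero row. This includes the stochastic block model of logarithmic degree. Define
\[
 \Gamma_x(w)=\min_{\la>0}\frac1\la\Big(1+\sum_yb_{xy}(e^{\la w_y}-1)\Big).
\]
Then, in $L^1$,
\begin{equation}
 \label{eq:block}
 \frac{\norm{A-\E A}}{\sqrt{\log n}}\ \to\ \inf_{w>0}\,\max_x\,\max\Big\{\frac1{w_x}+\sum_yb_{xy}w_y,\ \Gamma_x(w)\Big\}.
\end{equation}

To see this, note that $\Delta\asymp\ell$ and $\kappa=o(\ell)$, so it suffices to find the limit of $\Lambda(X/\sqrt\ell)$. As in Section~\ref{sec:proofs}, the weights may be restricted to $[\eps,1/\eps]$ at a cost of $2\eps$, for small $\eps$. Replacing such a weight by its minimum on each class raises the objective by at most $o(1)$. It is therefore enough to show that $\max_{i\in V_x}D_i(w)/\ell\to\Gamma_x(w)$ in $L^1$ for weights that are constant on classes. The convergence is then locally uniform, because these variables are uniformly Lipschitz in $w$ as elements of $L^1$.

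The argument of Proposition~\ref{the:basic}(iv) bounds the expectation by $\Gamma_x(w)+o(1)$, so only a matching lower bound in probability is needed. Let $\psi(t)=te^t-e^t+1$. The minimiser $\la_*$ in $\Gamma_x(w)$ satisfies
\[
 \sum_yb_{xy}\psi(\la_*w_y)=1,\qquad\Gamma_x(w)=\sum_yb_{xy}w_ye^{\la_*w_y}.
\]
Fix $\gamma<\Gamma_x(w)$, and choose $0<\la<\la_*$ with $\sum_yb_{xy}w_ye^{\la w_y}>\gamma$. For $i\in V_x$, let $\mathbb Q$ be the law of row $i$ with means $p_{ij}e^{\la w_j}$. The event $\mathcal B_i=\{\sum_jA_{ij}w_j\ge\gamma\ell\}$ has $\mathbb Q$-probability tending to one, by Chebyshev's inequality. The relative entropy of $\mathbb Q$ with respect to the original law is
\[
 \mathcal K=\ell\sum_yb_{xy}\psi(\la w_y)+o(\ell)\le(1-2c)\ell
\]
for some $c>0$. The data processing bound $-\log\pr(\mathcal B_i)\le(\mathcal K+\log2)/\mathbb Q(\mathcal B_i)$ then gives $\pr(\mathcal B_i)\ge n^{c-1}$ eventually. By \eqref{eq:Finner}, the probability that no $\mathcal B_i$ occurs is at most $(1-n^{c-1})^{|V_x|/2}\to0$. Since $X_{ij}^2\ge(1-p)^2A_{ij}$, this proves \eqref{eq:block}.
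\end{example}

\begin{example}[Percolation on regular graphs]
\label{exa:regular}
Take any sequence of regular graphs whose degree grows faster than $\log n$. Keep each edge independently, with the probability that makes the mean degree $d=b\log n$. Let $a>1$ solve $b(a\log a-a+1)=1$, so that $\Delta=ad$. Then \eqref{eq:block} with a single class gives
\begin{equation}
 \label{eq:regular}
 \frac{\norm{A-\E A}}{\sqrt d}\ \to\
 \begin{cases}2,&b\ge1/(\log4-1),\\ a/\sqrt{a-1},&b<1/(\log4-1).\end{cases}
\end{equation}
For the complete graph this is the transition found in \cite{ADK,TY}. Here the underlying graph may be disconnected or rich in short cycles.
\end{example}

\begin{example}[Poisson matrices]
\label{exa:Poisson}
Let the entries of $A$ be Poisson variables with $\sum_jp_{ij}=d=b\log n$ for all $i$, and suppose that $\log(1/p)/\sqrt{\log n}\to\infty$. Then $\kappa=o(\sqrt\Delta)$. The change of measure in Example~\ref{exa:block} applies unchanged, and gives $\mu(X)\ge(1-o(1))\Delta$. By Proposition~\ref{the:basic}(iii) and Theorems~\ref{the:main} and~\ref{the:extremal},
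\[
 \E\norm X=(1+o(1))\,\Theta(d,\Delta),
\]
and \eqref{eq:regular} holds. Thus every such matrix asymptotically maximises the expected norm among all $(d,p)$-sub-Poisson matrices.
\end{example}

\begin{example}[Disjoint cliques]
\label{exa:sharp}
Let $p_{ij}=p$ on the edges of a disjoint union of cliques of size $\lfloor d/p\rfloor$ that covers all but $o(n)$ vertices, and let $p_{ij}=0$ elsewhere.

First take Bernoulli entries, a fixed $p\le\frac12$, and $d=b\log n$. Let $k=\lfloor(\ell/\log(1/p))^{1/2}\rfloor$, and choose $k$ vertices in each of the $n^{1-o(1)}$ cliques. Each such set spans a complete subgraph of $A$ with probability at least $n^{-1/2}$, independently. With probability tending to one, therefore,
\[
 \norm X\ge(1-p)(k-1)\ge\sqrt\kappa/3 .
\]
On the other hand, $\Lambda(X)\le2\sqrt\Delta$, and the limit of $\Delta/\kappa$ is arbitrarily small when $b$ is small. So the order $\sqrt\kappa$ cannot be reduced for bounded matrices, and the condition $p\to0$ cannot be dropped from Example~\ref{exa:block}.

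Next take Poisson entries with $p=e^{-c\sqrt{\log n}}$ and $d=\log n$, so that $\Delta=e\log n$ and $\kappa\sim c^{-1}\sqrt{\log n}$. An entry equals $\lfloor\kappa/2\rfloor$ with probability $n^{-1/2-o(1)}$. Hence $\norm X\ge\kappa/3$ with probability tending to one, and this is much larger than $\Theta(d,\Delta)$ when $c$ is small. So the order $\kappa$ cannot be reduced in Theorem~\ref{the:extremal}.

For Theorem~\ref{the:main}, use the same $p$ on a perfect matching, with $d=p$ and $n$ even. Then $\sqrt\Delta=o(\kappa)$, and again $\norm X\ge\kappa/3$ with probability tending to one. On a single edge $ij$, the two terms in the definition of $\rho$ sum to at least $4|X_{ij}|$. Hence $\rho(X)=2\norm X$, and the left side of \eqref{eq:main} is at least $\E\norm X$.
\end{example}

\appendix

\section{Auxiliary results}
\label{sec:aux}

We use three standard inequalities for independent random variables $\xi_1,\dots,\xi_N$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that a square-integrable function $Z$ of these variables satisfies
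\begin{equation}
 \label{eq:ES}
 \Var(Z)\le\sum_k\E(Z-Z_k')_+^2,
\end{equation}
where $Z_k'$ is obtained by resampling $\xi_k$. Finner's inequality \cite{Finner} states that if $U_j\ge0$ are functions of these variables and each $\xi_k$ affects at most two of them, then
\begin{equation}
 \label{eq:Finner}
 \E\prod_jU_j\le\prod_j(\E U_j^2)^{1/2}.
\end{equation}
Finally, if the $\xi_k$ are nonnegative, then Chernoff's method and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
\begin{equation}
 \label{eq:lowertail}
 \pr\Big(\sum_k(\E\xi_k-\xi_k)\ge x\Big)\le\exp\Big(-\frac{x^2}{2\sum_k\E\xi_k^2}\Big)\qquad\text{for }x>0 .
\end{equation}
Part (ii) of the last lemma is a crude form of the Kearns--Saul inequality \cite{KS}.

\begin{lemma}
\label{the:scalar}
Let $\xi$ be centred with $\sigma^2=\sigsp^2(\xi)\le p\le1$, and let $\theta=\log(e/p)$.
\begin{enumerate}
\item $\pr(|\xi|>x)\le48\sigma^2e^{-\theta(x-1)}$ for all $x\ge1$.
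\item If $|\xi|\le1$, then $\log\E e^{t\xi}\le2t^2/\theta$ for all $t\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\sigma^2\phi(\theta)\le\sigma^2e^\theta\le e$, and $e^y-1\le6y$ on $[0,e]$. Therefore
\[
 \E\phi(\pm\theta\xi)=\E e^{\pm\theta\xi}-1\le6\sigma^2e^\theta .
\]
Since $\phi\ge0$ and $\phi(y)\ge e^y/4$ for $y\ge1$, Markov's inequality bounds each tail by $24\sigma^2e^{-\theta(x-1)}$.

(ii) If $|t|\ge\theta/2$, then $\log\E e^{t\xi}\le|t|\le2t^2/\theta$. Otherwise,
\[
 \log\E e^{t\xi}\le p\,\phi(|t|)\le\tfrac12t^2e^{1-\theta/2}\le t^2/\theta ,
\]
where the last step uses $e^{\theta/2-1}\ge\theta/2$.
\end{proof}

\end{document}
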